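# Fixed points and parameter dependence in typical combinatorial threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial threshold-linear network (CTLN) is a recurrent neural network specified by a directed graph and two weight parameters $\varepsilon,\delta$. For small or highly structured graphs, its fixed point supports can often be found by graph rules that do not involve the parameters. We study these supports for a random directed graph on $n$ nodes with fixed edge probability, and hence for almost every directed graph. Three statements hold with probability tending to $1$. First, the network has exponentially many fixed points, simultaneously for all legal parameters. Second, for any prescribed finite union of intervals of the ratio $\delta/(\varepsilon+\delta)$, exponentially many sets of neurons are fixed point supports on that union and nowhere else, up to an error of measure $n^{-1/30}$. In particular, exponentially many supports persist over all but a vanishing fraction of the legal range. Third, for each fixed $A$, the collection of supports changes within every interval of ratios of length $n^{-A}$. The proof imposes the fixed point equations one block of neurons at a time, and applies to any nonconstant bounded distribution of independent weights.

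## 1. Introduction

A threshold-linear network (TLN) with uniform input $\theta>0$ is a system
$$\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta\Big]_+,\qquad i=1,\dots,n.$$
It is *competitive* if $W_{ij}\le0$ and $W_{ii}=0$. The CTLN of a simple directed graph $G$ has, for $i\ne j$,
$$W_{ij}=-1+\varepsilon\ \text{ if } j\to i,\qquad W_{ij}=-1-\delta\ \text{ if } j\not\to i .$$
The parameters are *legal* if $\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. The support of a fixed point is its set of active neurons. We write $\mathrm{FP}(W)$, or $\mathrm{FP}(G,\varepsilon,\delta)$, for the collection of all supports.

CTLNs were introduced in [2] as a setting in which dynamics can be related to connectivity. Curto, Geneson and Morrison [1] developed a calculus of parameter-independent *graph rules* for their fixed points. That paper leaves three questions. How much of $\mathrm{FP}(G,\varepsilon,\delta)$ do such rules reach? To what extent does it depend on the parameters? How large is the neighborhood of a CTLN on which it is constant? Later work found more rules [3, 4], classified the graphs whose supports are the same for all compatible weights [5], and showed that stable supports need not be cliques [6]. These results mainly concern small graphs or graphs with special structure.

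In this paper we take up the three questions for typical graphs. We show that there are exponentially many fixed points (Theorem 2.3), whereas motifs assembled from uniform in-degree graphs by the three unions of [1] account for only $e^{o(n)}$ (Proposition 2.7). Any prescribed dependence on the parameters with finitely many transitions is realized, up to a small error, by exponentially many supports (Theorem 2.4). Finally, the neighborhood on which the supports are constant has radius smaller than every inverse power of $n$ (Theorem 2.5).

Equilibria of random systems have mostly been counted for Gaussian disorder. Mean counts are known for games [7] and neural networks [8]. Typical counts have been calculated by the replica method [9, 10, 11], and can be exponentially smaller than the mean [10]. Rigorous typical counts are available for certain rotation-invariant Gaussian fields [12]. Our problem differs in two ways. The weights take only two values, so there is no density with which to apply the Kac–Rice formula. We also have to follow a single support through a continuum of networks. We do this by searching for a fixed point together with finitely many of its Taylor coefficients in the parameter.

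Several tools are adapted from other subjects. Adding constraints one at a time, while controlling overlaps, comes from the theory of the perceptron [13, 14]. Lemma 4.1 is an elementary relative of the measure decompositions in [15]. Section 5 follows the invertibility scheme of Rudelson and Vershynin [16], and the use of random vectors to obtain anticoncentration is in the spirit of [17].

The paper is organized as follows. Section 2 states the results and derives them from one realization theorem. Section 3 introduces a weighted count of approximate fixed points, and Section 4 bounds it from below. Section 5 shows that most approximate fixed points are well conditioned. Section 6 then proves the realization theorem.

## 2. Fixed points of random CTLNs

### 2.1 Some general background

We make no nondegeneracy assumption. Let $B$ be a matrix with zero diagonal, and let $d\in\mathbb R$. A nonempty set $\sigma$ *supports an equilibrium* of $B+dI$ if there is an $x\ge0$ with support $\sigma$ such that the largest coordinate of $(B+dI)x$ is attained at every $i\in\sigma$. This is the usual notion of a symmetric Nash equilibrium.

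**Lemma 2.1.** *Let $W$ be competitive, with $W_{ij}=-\alpha+\gamma B_{ij}$ for $i\ne j$ and $\gamma>0$. Put $d=(\alpha-1)/\gamma$. Then $\sigma\in\mathrm{FP}(W)$ if and only if $\sigma$ supports an equilibrium of $B+dI$.*

*Proof.* A vector $x\ge0$ is a fixed point exactly when $(W-I)x\le-\theta\mathbf 1$, with equality on its support. Since $W-I=-\alpha\mathbf 1\mathbf 1^T+\gamma(B+dI)$, the vectors $(W-I)x$ and $(B+dI)x$ are largest at the same coordinates. If these coordinates include the support, the maximum of $(W-I)x$ is negative, and rescaling $x$ makes it $-\theta$. ∎

Let $G\sim\mathcal G(n,p)$ contain each directed edge independently with probability $p\in(0,1)$. Throughout, $p$ is fixed, and *with high probability* means with probability tending to $1$. The case $p=1/2$ is the uniform distribution on directed graphs. For the CTLN of $G$, Lemma 2.1 applies with
$$B_{ij}=\frac{1[j\to i]-p}{\sqrt{p(1-p)}}\quad(i\neq j),\qquad d=\frac{a-p}{\sqrt{p(1-p)}},\qquad a=\frac{\delta}{\varepsilon+\delta}.\tag{2.1}$$
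The supports therefore depend on the parameters only through $a$, whose legal values fill $(\frac12,1)$. We write $\mathrm{FP}(G,a)$, and define the *profile* of $\sigma$ by
$$\mathcal P(\sigma)=\{a\in(\tfrac12,1):\sigma\in\mathrm{FP}(G,a)\}.$$

**Example 2.2.** A target-free clique has profile $(\frac12,1)$. One of the four-node motifs in [1] survives exactly when $\varepsilon^2+\varepsilon\delta-\delta^2<0$. Apart from the endpoint, its profile is $(\frac{\sqrt5-1}2,1)$.

### 2.2 Abundance and parameter dependence

**Theorem 2.3 (abundance).** *There is $c=c(p)>0$ such that, with high probability, $G\sim\mathcal G(n,p)$ satisfies*
$$|\mathrm{FP}(G,\varepsilon,\delta)|\ge e^{cn}\quad\text{for all legal }\varepsilon,\delta .$$
*Likewise, suppose the off-diagonal entries of $W$ are drawn independently from a fixed nonconstant bounded distribution on $(-\infty,0]$, and $W_{ii}=0$. Then $|\mathrm{FP}(W)|\ge e^{cn}$ with high probability, where $c>0$ depends on the distribution.*

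Since there are fewer than $2^n$ possible supports, the logarithm of their number has order exactly $n$.

**Theorem 2.4 (prescribed profiles).** *Fix a finite union of intervals $U\subseteq(\frac12,1)$, and a finite set $F\subset(\frac12,1)$ containing none of their endpoints. With high probability, $G\sim\mathcal G(n,p)$ has at least $e^{cn}$ sets $\sigma$, each of size at least $cn$, such that*
$$\mathcal P(\sigma)\cap F=U\cap F\qquad\text{and}\qquad \mathrm{Leb}\big(\mathcal P(\sigma)\,\triangle\,U\big)\le n^{-1/30}.$$
*Here $c>0$ depends only on $p$ and the number of intervals.*

Taking $U=(\frac12,1)$ gives exponentially many supports that are present for nearly all parameters. The full collection of supports is nevertheless very sensitive to the parameters.

**Theorem 2.5 (fragility).** *For each integer $A\ge1$ there is $c=c(p,A)>0$ such that the following holds with high probability for $G\sim\mathcal G(n,p)$. Every subinterval of $(\frac12,1)$ of length $n^{-A}$ contains values $a,a'$ with*
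$$|\mathrm{FP}(G,a)\setminus\mathrm{FP}(G,a')|\ge e^{cn}.$$

### 2.3 A realization theorem

All three results follow from the next statement, whose proof occupies Sections 3–6.

**Theorem 2.6 (realization).** *Let $\xi$ have mean $0$ and variance $1$, with $|\xi|\le K$, and let $A\ge1$ be an integer. There is $c=c(K,A)>0$ such that the following holds for all large $n$.*

*Let $f$ be a polynomial of degree at most $A$ with coefficients in $[-1,1]$, and let $\mu$ be a probability measure on $[-K,K]$. Both may depend on $n$. Let $B$ be an $n\times n$ matrix with zero diagonal and independent copies of $\xi$ elsewhere.*

*With probability at least $1-n^{-A}$, there are at least $e^{cn}$ sets $\sigma$ of size at least $cn$, each having a closed set $E_\sigma\subseteq[-K,K]$ with $\mu(E_\sigma)\ge1-n^{-1/25}$, such that*
$$\sigma\text{ supports an equilibrium of }B+dI\iff f(d)<0$$
*whenever $\operatorname{dist}(d,E_\sigma)\le n^{-4}$ and $|f(d)|\ge n^{-A}$.*

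For graphs we take $K=1/\sqrt{p(1-p)}$, and identify $a$ with $d$ through (2.1).

*Proof of Theorem 2.3.* Take $A=5$ and $f=-1$. Let $\mu$ be the point mass at a point of an $n^{-4}$-net of $[-K,K]$, and take a union bound over the $O(n^4)$ points of the net. For general weights use Lemma 2.1, with $K$ large enough to bound both $|\xi|$ and $|d|$. ∎

*Proof of Theorem 2.4.* Choose a fixed $f$ with simple zeros that, apart from endpoints, is negative on $U$ and positive on $(\frac12,1)\setminus U$. Its degree can be taken to be at most twice the number of intervals. The set where $|f|<n^{-A}$ has measure $O(1/n)$ and eventually avoids $F$. We may assume $F\neq\emptyset$. Let $\mu$ be the average of the uniform distributions on $(\frac12,1)$ and on $F$. For large $n$ each $E_\sigma$ contains $F$, and the result follows. ∎

*Proof of Theorem 2.5.* Take a grid of spacing $n^{-A}/4$ in $a$. For consecutive grid points, corresponding to $d_1<d_2$, apply Theorem 2.6 with $A+2$ in place of $A$. Let $\mu$ be uniform on $\{d_1,d_2\}$, and let $f(d)=(d-\frac{d_1+d_2}2)/K$. A union bound over the grid completes the proof. ∎

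### 2.4 Comparison with building block motifs

Let $\mathcal C$ be the smallest class of graphs that contains all uniform in-degree graphs and is closed under the disjoint, clique and cyclic unions of [1]. Call a support $\sigma$ *stable* if all eigenvalues of $I-W_\sigma$ have positive real part.

**Proposition 2.7.** *With high probability, $G\sim\mathcal G(n,p)$ has the following properties.*

*(a) Every $\sigma$ with $G|_\sigma\in\mathcal C$ has size $O(n^{2/3})$. In particular, there are $e^{o(n)}$ such sets.*

*(b) If $p\le\frac12$ and legal parameters are fixed, every stable support has size $O(\log n)$.*

*Proof.* (a) In-degrees are independent binomial variables. The expected number of uniform in-degree sets of size $k\ge2$ is thus at most $(en/k)^k\,k\,(C/\sqrt k)^k$. Its sum over $k\ge C'n^{2/3}$ tends to $0$ for a large constant $C'$.

A graph in $\mathcal C$ on $k$ labeled nodes is described by a partition into uniform in-degree parts and a tree of unions. There are $k^{O(k)}$ descriptions, and each determines all edges between different parts. If no part has more than $k/2$ nodes, a description has probability at most $e^{-ck^2}$. A union bound excludes this case for $k\ge n^{2/3}$.

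(b) We use the trace argument of [1]. If $\sigma$ is stable and has size $k$, the Perron root $r$ of $N=I-W_\sigma$ is at most $\operatorname{tr}N=k$. For a Perron vector $x$,
$$r=\sum_jN_{ij}x_j/x_i\ge k\prod_j(N_{ij}x_j/x_i)^{1/k}.$$
Multiplying over $i$ gives $\prod_{i,j}N_{ij}\le1$. Legality means $(1-\varepsilon)(1+\delta)>1$, so for $k\geq2$ the edge density of $G|_\sigma$ exceeds $\frac12$ by a constant. This has probability at most $e^{-ck^2}$, and a union bound applies. ∎

## 3. Approximate fixed points

From now on, $C,c$ and their numbered versions denote positive constants that depend only on $K$ and $A$. We choose, in this order, a small $\beta_0>0$, a small $\kappa>0$ and a large integer $m$. Then we let $n\to\infty$. The symbols $O$, $o$ and $c_m$ may depend on these choices, but are uniform in everything else. Put
$$k=\lfloor (n-1)/m\rfloor,\qquad J=3A+8,\qquad h=J+1,\qquad \eta=k^{-J},$$
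and define $\lambda>0$ by
$$m\,e^{-\lambda^2/2}=\kappa\lambda.\tag{3.1}$$
Thus $\lambda^2\sim2\log m$ as $m\to\infty$.

A quantity is *negligible* if it is smaller than every inverse power of $k$. We write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, $\varphi$ for the standard one on $\mathbb R^h$, and $\Phi$ for the standard normal distribution function. Coordinates of $\mathbb R^h$ are numbered $0,\dots,J$.

Besides the Hoeffding and Azuma inequalities, we use three standard facts.

- **(F1)** A vector of independent copies of $\xi$ is within $\frac23\sqrt D$ of a fixed subspace of codimension $D$ with probability at most $2e^{-cD}$ [18, Corollary 3.1].
- **(F2)** Let $F$ be a real function of independent variables. Suppose that $\sum_j\sup_{v_j'}|F(v)-F(v_1,\dots,v_j',\dots,v_n)|^2\le V$ at every $v$. Then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2V}$ [19, Theorem 6.7, applied to $\pm F$].
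- **(F3)** $\|B\|\le C\sqrt n$ except with exponentially small probability [20, Theorem 4.4.5].

### 3.1 Configurations and weights

Let $\psi$ be the characteristic function of $\xi$. For $y\in\mathbb R^k$ and $S\subseteq[k]$, define
$$D_S(y)=\sum_{j\in S}\big(1-|\psi(y_j)|^2\big),\qquad\text{so that}\qquad\prod_{j\in S}|\psi(y_j)|\le e^{-D_S(y)/2}.$$
If $\xi'$ is an independent copy of $\xi$, then $1-|\psi(u)|^2=\frac12\mathbb E|e^{iu(\xi-\xi')}-1|^2$. Hence $\sqrt{D_S}$ is even and subadditive, and $D_S(y)\le|y|^2$. There is also $u_0=u_0(K)>0$ such that $1-|\psi(u)|^2\ge u^2/2$ for $|u|\le u_0$.

Let $X$ be a $k\times h$ matrix with rows $X_1,\dots,X_k$ and columns $x^0,\dots,x^J$. Choose the vectors $\sqrt k\,X_g$ independently and uniformly from
$$\big[\sqrt{3/7},\,2\sqrt{3/7}\,\big]\times[-\sqrt3,\sqrt3]^J .$$
Then $x^0$ is positive and $\mathbb EX^TX=I$. Call $X$ *regular* if:

- **(R1)** the empirical first and second moments of the vectors $\sqrt kX_g$ are within $k^{-1/3}$ of their expectations;
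- **(R2)** $D_S(Xs)\ge c_m\min(|s|^2,k)$ whenever $|S|\ge k/(2\lambda^2)$ and $s\in\mathbb R^h$ has $|s|\le e^{\sqrt k}$.

By homogeneity, (R2) gives $X_S^TX_S\succeq c_mI$ for these $S$, where $X_S$ consists of the rows in $S$.

**Lemma 3.1.** *For a suitable $c_m>0$, the matrix $X$ is regular with probability $1-o(1)$.*

*Proof.* (R1) follows from Hoeffding's inequality. For (R2), consider the set $\{u:1-|\psi(u)|^2\le\tau\}$. By subadditivity, two of its points that are within $u_0$ of each other are within $C\sqrt\tau$. It therefore meets an interval of length $l$ in measure at most $C\sqrt\tau(1+l)$.

One of the independent summands of $X_g\cdot s$ is uniform on an interval of length at least $c|s|/\sqrt k$. It follows that
$$\mathbb P\big(1-|\psi(X_g\cdot s)|^2\le\tau\min(|s|^2/k,1)\big)\le C\sqrt\tau .$$
If $\tau$ is small in terms of $\lambda$, the probability that this happens for more than $k/(4\lambda^2)$ indices $g$ is at most $e^{-k}$.

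Take a union bound over a $1/k$-net of $\{1\le|s|\le e^{\sqrt k}\}$, which has $e^{o(k)}$ points. Since $\sqrt{D_S(Xs)}$ is $C$-Lipschitz in $s$, (R2) follows in this range. For $0<|s|<1$, use $D_S(Xs)\ge\frac12|X_Ss|^2\ge\frac12|s|^2D_S(Xs/|s|)$. ∎

Partition $[n-1]$ into *blocks* $V_1,\dots,V_k$ of size $m$ or $m+1$, and mark $m$ nodes in each. A *configuration* is a pair $z=(\sigma,X)$, where $X$ is regular and $\sigma=\{\sigma_1,\dots,\sigma_k\}$ contains one marked node from each block. We identify $z$ with the $n\times h$ matrix whose row $\sigma_g$ is $X_g$ and whose other rows vanish. Let $\pi$ be the uniform probability measure on configurations. The *overlap* of $z$ and $z'$ is $|\sigma\cap\sigma'|/k$.

Node $n$ will decide for which parameters $\sigma$ survives. It forms an extra block $V_0=\{n\}$, and we put $\sigma_0=n$, although $n\notin\sigma$. Writing $f(d)=\sum_jf_jd^j$, define *targets* in $\mathbb R^h$ by
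$$t_g=\big(\lambda,\,-\sqrt k\,x^0_g,\dots,-\sqrt k\,x^{J-1}_g\big)\qquad(1\le g\le k),$$
$$t_0=(\lambda,0,\dots,0)+k^{-A/2}\big(f_0,\,f_1k^{1/2},\dots,f_Ak^{A/2},0,\dots,0\big).$$
Each target is within $C$ of $(\lambda,0,\dots,0)$ and satisfies $|t_g|^2\le\lambda^2+C$. Let
$$\rho(y)=\prod_{j=0}^J\eta^{-1}\big[1-|y_j|/\eta\big]_+,\qquad \mathcal H=\{y\in\mathbb R^h:\ y_0\le\lambda-1/\lambda,\ |y|_\infty\le\log k\}.$$
With $B_r$ denoting row $r$ of $B$, the *weight* of block $g$ is
$$L_g(z)=\frac{\rho(B_{\sigma_g}z-t_g)}{\varphi(t_g)}\prod_{r\in V_g\setminus\{\sigma_g\}}1[B_rz\in\mathcal H].$$
Different blocks use different rows of $B$, so their weights are independent. Also $L_g\le k^{O(1)}$.

If all weights are positive, then $B_\sigma x^0\approx\lambda\mathbf 1$ and $B_\sigma x^j\approx-\sqrt k\,x^{j-1}$. These are the equations for the rescaled Taylor coefficients, in $d$, of a solution to $(B_\sigma+dI)x=\lambda\mathbf 1$.

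For $T\subseteq\{0,\dots,k\}$, put
$$L_T=\prod_{g\in T}L_g,\qquad Z_T=\int L_T\,d\pi,\qquad d\nu_T=L_T\,d\pi/Z_T\quad\text{if }Z_T>0.$$
We drop the subscript when $T$ contains all blocks, and write $-g$ when it contains all but $g$.

The Fourier transform of $\rho$ satisfies $0\le\hat\rho\le1$, $\hat\rho(s)=1-O(\eta^2|s|^2)$ and $\int\hat\rho=k^{O(1)}$. Its integral over $|s|>e^{\sqrt k}$ is negligible.

**Lemma 3.2 (local limits).** *The following hold uniformly over configurations and $y,y'\in\mathbb R^h$.*

*(a) If $|S|\ge k/(2\lambda^2)$ and the $\xi_j$ are independent copies of $\xi$, then*
$$\mathbb E\rho\Big(\sum_{j\in S}\xi_jX_j-y\Big)=\varphi_{X_S^TX_S}(y)+o(1).$$
*In particular, $\mathbb EL_g(z)\le1+o(1)$.*

*(b) Suppose $z,z'$ have overlap at most $1-\lambda^{-2}$, and let $\Gamma$ be the Gram matrix of their $2h$ columns. Then $\Gamma\succeq c_mI$, and for any row $v$ of $B$,*
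$$\mathbb E\,\rho(vz-y)\rho(vz'-y')=\varphi_\Gamma(y,y')+o(1).$$

*Proof.* Use Fourier inversion. All coefficients are $O(k^{-1/2})$, so on bounded sets of frequencies the characteristic functions differ from the Gaussian ones by $o(1)$. A zero diagonal entry changes the covariance by only $O(1/k)$.

In (a), (R2) bounds the characteristic function by $\exp(-\frac12c_m\min(|s|^2,k))$ for $|s|\le e^{\sqrt k}$. Together with the properties of $\hat\rho$, this controls the remaining frequencies uniformly. In (b), let $S$ be the set of blocks where $\sigma$ and $\sigma'$ differ. The joint characteristic function is bounded by $\exp(-\frac12D_S(Xs)-\frac12D_S(X's'))$, and the same argument applies. These blocks also give $\Gamma\succeq c_mI$. ∎

### 3.2 Volumes and overlaps

The next lemma converts a lower bound on $Z$ into a lower bound on the number of supports.

**Lemma 3.3 (weight of one support).** *Except with negligible probability, for every $T$, each set $\sigma$ contributes at most $(C/\kappa\lambda)^k$ to $Z_T$.*

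*Proof.* Call row $g$ of $B_\sigma$ *short* if its distance from the span of the earlier rows is less than $\frac12\sqrt{k-g+1}$. For $g\le k-k^{2/3}$, this has conditional probability at most $e^{-ck^{2/3}}$ by (F1), since the zero diagonal entry changes the distance by at most $K$. The probability that some $\sigma$ has more than $3k^{2/3}$ short rows is thus at most $(2m)^ke^{-ck^{4/3}}$.

Suppose this does not happen, and let $T\subseteq[k]$. Let $t$ be the number of rows in $T$ that are not short. They span a parallelepiped of volume at least $2^{-k}\sqrt{t!}\ge C^{-k}k^{t/2}$. A ball of radius $2$ in dimension $k-t$ has volume at most $C^kk^{-(k-t)/2}$. For any vector $b$, it follows that
$$\operatorname{vol}\{x:|x|\le2,\ |(B_\sigma x)_g-b_g|\le\eta\ \text{ for }g\in T\}\le C^k\eta^tk^{-k/2}\le C^ke^{o(k)}\eta^{|T|}k^{-k/2}.$$

Each column of $X$ ranges over a cube of volume at least $c^kk^{-k/2}$. Integrating over $x^J,\dots,x^0$ in this order shows that $\prod_{g\in T}\rho(B_{\sigma_g}z-t_g)$ has average at most $C^k$. By (3.1), $1/\varphi(t_g)\le Cm/(\kappa\lambda)$, while $\sigma$ has $\pi$-probability $m^{-k}$. This gives the bound. Including block $0$ costs only a factor $k^{O(1)}$. ∎

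Call a probability measure on configurations *$\ell$-spread* if two independent samples have overlap greater than $16\ell/\lambda^2$ with probability at most $e^{-\kappa k}$.

**Lemma 3.4 (small overlaps).** *Fix $T$ and $\ell\in[\kappa,1]$. The probability that $Z_T\ge e^{-\ell k}$ and $\nu_T$ is not $\ell$-spread is negligible.*

*Proof.* We first bound the expected contribution to $Z_T^2$ from pairs with a given overlap $s\le1-\lambda^{-2}$. Block $0$ contributes a factor $k^{O(1)}$. A block with $\sigma_g\ne\sigma'_g$ contributes at most $1+o(1)$, since the two selected rows are independent.

For the other blocks, put $q=\|z^Tz'\|$. Then $q\le\min(Cs,1+o(1))$ and $\Gamma\preceq(1+q+o(1))I$. Also $\det\Gamma\le1+o(1)$ by Hadamard's inequality. Lemma 3.2(b) gives
$$\mathbb EL_g(z)L_g(z')\le C(\det\Gamma)^{-1/2}\exp\Big(\frac{\lambda^2q}{1+q}\Big).\tag{3.2}$$
The $\pi\otimes\pi$-probability of overlap $s$ is at most $\binom k{sk}m^{-sk}$. Choose $s_1=s_1(A)>0$ so that $s\le s_1$ implies $q\le1/8$.

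*Case 1: $16\ell/\lambda^2<s\le s_1$.* Since $m\ge e^{\lambda^2/2}$ and $1/s\le\lambda^2/\kappa$, the contribution is at most
$$e^{o(k)}\big(Ce^{-3\lambda^2/8}/s\big)^{sk}\le e^{-\lambda^2sk/4+o(k)}\le e^{-4\ell k+o(k)}.$$

*Case 2: $s_1<s\le1-\lambda^{-2}$.* Up to a factor $1+o(1)$, $(\det\Gamma)^{1/2}$ is the product of the distances $\Delta_j$ from column $j$ of $z'$ to the span of its earlier columns and the columns of $z$. For regular pairs, $\Delta_j\ge\sqrt{c_m}$.

Before conditioning on regularity, the columns are independent and uniform on cubes. Given the earlier columns, a volume comparison shows that $\Delta_j\le r$ has probability at most $C^kr^{k-2h}$ for $r\le1$. Summing over dyadic $r\ge\sqrt{c_m}$, one column at a time, shows that $(\det\Gamma)^{-k/2}$ has average at most $C^k$ over regular $X,X'$. By (3.1) and (3.2), the contribution is at most $C^k(\kappa\lambda)^{-s_1k}$. This is at most $e^{-4k}$ for large $m$.

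By Markov's inequality, the two cases together contribute at most $e^{-7\ell k/2}$, except with negligible probability. If $Z_T\ge e^{-\ell k}$, their mass under $\nu_T\otimes\nu_T$ is then at most $e^{-3\ell k/2}$.

Finally, at most $2^km^{k/\lambda^2}\le(2e)^k$ sets $\sigma'$ have overlap greater than $1-\lambda^{-2}$ with a given $\sigma$. By Lemma 3.3, their total $\nu_T$-mass is at most $(C/\kappa\lambda)^k\le e^{-2k}$. ∎

## 4. Adding a single block

We now show that imposing one more block of constraints on a spread measure loses little weight. In Lemmas 4.1–4.3, we fix a block $g$, a number $\ell\in[\kappa,1]$, and a nonrandom $\ell$-spread measure $\nu_*$.

### 4.1 Cells

**Lemma 4.1 (decomposition).** *Up to a set of $\nu_*$-mass $o(1)$, the configurations can be partitioned into finitely many cells such that, under $\nu_*$ conditioned on any one cell:*

1. *$\sigma_g$ is constant;*
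2. *the covariance of $z\in\mathbb R^{nh}$ has operator norm at most $k^{-1/5}$;*
3. *two samples have overlap greater than $16\ell/\lambda^2$ with probability at most $e^{-\kappa k/2}$;*
4. *the mean $\bar z$ has squared Frobenius norm at most $q:=C\ell/\lambda^2$.*

*Proof.* Start with the partition by $\sigma_g$. If a cell violates (2), let $P$ be the centered projection of $z$ onto a top unit eigenvector of its covariance, and split the cell by the sign of $P$. Since $|P|\le C$, this lowers the average trace of the covariance on that cell by at least $(\mathbb E|P|)^2\ge ck^{-2/5}$.

Do this to all violating cells for $\lfloor\sqrt k\rfloor$ rounds. The violating mass never increases, and the initial trace is at most $C$. The final violating mass is therefore $O(k^{-1/10})$.

There are at most $m2^{\sqrt k}$ cells. Discard the violating ones and those of mass less than $3^{-\sqrt k}$. The rest satisfy (3). Property (4) follows from $\|\bar z\|_F^2=\mathbb E\operatorname{tr}(z^Tz')$, because this trace is at most $C$ times the overlap. ∎

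Write $\langle\cdot\rangle$ for the average over one cell, and put $\Sigma=I-\bar z^T\bar z$. The next lemma says that, for a typical row $v$, the values $vz$ look Gaussian across the cell even at scale $\eta$.

**Lemma 4.2 (local limit for a typical row).** *Let $v$ be a row of $B$. Let $\chi(z)\in[0,1]$ and $t(z)\in\mathbb R^h$ be functions independent of $v$. Except with negligible probability,*
$$\sup_y\Big|\big\langle\chi\,\rho(vz-t-y)\big\rangle-\big\langle\chi\,\varphi_\Sigma(t+y-v\bar z)\big\rangle\Big|\le k^{-1/20}.$$

*Proof.* For $s\in\mathbb R^h$, put $u=(z-\bar z)s\in\mathbb R^n$ and $F_s(v)=\langle\chi e^{-is\cdot t}e^{iv\cdot u}\rangle$. By Fourier inversion, the supremum is at most
$$\int\Big|\hat\rho(s)F_s(v)-e^{-s^T\Sigma s/2}\langle\chi e^{-is\cdot t}\rangle\Big|\,ds.\tag{4.1}$$
It suffices to show that every fixed $L^R$ norm of (4.1) is at most $k^{-1/10+o(1)}$.

Suppose first that $|s|\le\log k$. Changing $v_j$ changes $F_s$ by at most
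$$C\big|\langle\chi e^{-is\cdot t}e^{iv\cdot u}u_j\rangle\big|+C\langle u_j^2\rangle .$$
The covariance of $u$ has norm at most $|s|^2k^{-1/5}$. Also $|u|\le C|s|$ and $|u_j|\le C|s|/\sqrt k$. The squares of these changes therefore sum to at most $C|s|^2k^{-1/5}+C|s|^4/k$. By (F2), applied to the real and imaginary parts, $F_s-\mathbb EF_s$ has $L^R$ norm at most $k^{-1/10+o(1)}$.

For each $z$ we have $\mathbb Ee^{iv\cdot u}=e^{-|u|^2/2}+O(k^{-1/2}\log^3k)$. Moreover,
$$|u|^2=|zs|^2-|\bar zs|^2-2u\cdot\bar zs .$$
So (R1) and the covariance bound give $\big\langle\big||u|^2-s^T\Sigma s\big|\big\rangle=O(|s|^2k^{-1/10})$. Minkowski's inequality now gives the required bound for this part of (4.1).

For $\log k<|s|\le e^{\sqrt k}$, average over two samples from the cell. Property (3) and (R2) give
$$\mathbb E|F_s|^2\le\big\langle|\mathbb Ee^{iv(z-z')s}|\big\rangle\le e^{-c_m\min(|s|^2,k)/2}+e^{-\kappa k/2}.$$
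This is negligible. Since $|F_s|\le1$, so is each fixed $L^R$ norm of $F_s$. The properties of $\hat\rho$ and the bound $\Sigma\succeq I/2$ show that the rest of (4.1) is negligible. ∎

### 4.2 The cost of one block

**Lemma 4.3 (one block).** *Let $Y=\int L_g\,d\nu_*$. There is a constant $C_2$, independent of $\kappa$ and $m$, such that for large $m$,*
$$\mathbb E\min(-\log Y,\log k)\le C_2\ell\qquad\text{and}\qquad\mathbb P(Y<k^{-1/100})\le k^{-A-3}.$$

*Proof.* Fix a cell. For $r\in V_g$, let $e_r=B_r\bar z\in\mathbb R^h$, with zeroth coordinate $e_{r,0}$. These vectors are independent and centered. By Lemma 4.1(4) and Hoeffding's lemma,
$$\mathbb E|e_r|^2\le q,\qquad\mathbb Ee^{c|e_r|^2/q}\le2,\qquad\mathbb Ee^{\lambda e_{r,0}}\le e^{K^2\lambda^2q/2}\le C.$$

For an unselected node $r$, define
$$\Lambda_r=-\log\Phi\big((\lambda-1/\lambda-e_{r,0})/\sqrt{\Sigma_{00}}\big).$$
For all real $y$ we have
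$$-\log\Phi\big(y/\sqrt{\Sigma_{00}}\big)\le C\lambda^{-1}e^{\lambda^2/2-\lambda y}=C(\kappa/m)e^{\lambda(\lambda-y)}.$$
Indeed, for $y\ge0$ the left side is at most $Ce^{-y^2/2}/(1+y)$, and $\lambda\le C(1+y)e^{(\lambda-y)^2/2}$. For $y<0$ the left side is at most $C(1+y^2)$. It follows that $\mathbb E\Lambda_r\le C\kappa/m$.

For the selected node $r=\sigma_g$, we use $(1-q)I\preceq\Sigma\preceq I$. At every configuration in the cell,
$$-\log\frac{\varphi_\Sigma(t_g-e_r)}{\varphi(t_g)}\le\frac{|t_g-e_r|^2}{2(1-q)}-\frac{|t_g|^2}2\le\Lambda_r,$$
where
$$\Lambda_r=q(\lambda^2+C)-\frac{\lambda e_{r,0}}{1-q}+C|e_r|+|e_r|^2.$$
Here $\mathbb E\Lambda_r\le C\ell$, since $\sqrt q\le\kappa$ for large $m$. Thus $\Lambda=\sum_{r\in V_g}\Lambda_r$ satisfies
$$\mathbb E\Lambda\le C\ell,\qquad -O(1)\le\Lambda\le O(1)+C\sum_r|e_r|^2,\qquad\mathbb Ee^{c\lambda^2\Lambda}=O(1).\tag{4.2}$$

Apply Lemma 4.2 to the unselected rows one at a time. Each time take $t=0$, and let $\chi$ be the product of the indicators already imposed. Integrate over those $y$ whose $\eta$-cube lies in $\mathcal H$. Since $|e_r|\le\frac12\log k$ except with negligible probability, the new value of $\langle\chi\rangle$ is at least $e^{-\Lambda_r}$ times the old one, minus $k^{-1/20+o(1)}$.

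Then apply Lemma 4.2 to the selected row, with $t=t_g$, absorbing the bounded factor $1/\varphi(t_g)$ into $\chi$ after rescaling. Except with negligible probability,
$$\langle L_g\rangle\ge e^{-\Lambda}-k^{-1/25}.$$

By Markov's inequality, the cells where this fails have total mass at most $1/k$, again except with negligible probability. Let $\bar\Lambda$ be the average of $\Lambda$ over the cells, weighted by their masses. Jensen's inequality gives
$$Y\ge(1-o(1))e^{-\bar\Lambda}-O(k^{-1/25}).$$
By (4.2) and convexity, $\bar\Lambda>\frac1{200}\log k$ has probability $O(k^{-c\lambda^2})$. Otherwise the last display gives $-\log Y\le\bar\Lambda+o(1)$. Both claims follow for large $m$. ∎

### 4.3 Adding all the blocks

**Proposition 4.4.** *Let $C_3=e^{2C_2}$, and suppose $C_3\kappa\le1$. With probability $1-O(k^{-A-1})$, we have $Z\ge e^{-C_3\kappa k}$, and for every $g\in[k]$,*
$$Z_{-g}\ge e^{-C_3\kappa k},\qquad Z/Z_{-g}\ge k^{-1/100},\qquad \nu_{-g}\text{ is }C_3\kappa\text{-spread}.$$

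*Proof.* Fix an ordering of the blocks, and reveal their rows in that order. Let $Z_t$ and $\nu_t$ refer to the first $t$ blocks, so that $Z_0=1$. Put $Y_t=Z_{t+1}/Z_t$ and $\ell_t=\kappa(1+C_2/k)^t$. Then
$$\ell_t\le C_3\kappa\qquad\text{and}\qquad k\ell_t=\kappa k+\sum_{u<t}C_2\ell_u .$$

Stop as soon as $Z_t<e^{-\ell_tk}$, or $\nu_t$ fails to be $\ell_t$-spread, or a ratio $Y_u$ is less than $k^{-1/100}$. Until then Lemma 4.3 applies conditionally on the past, so the stopped sums
$$\sum_{u<t}\big(\min(-\log Y_u,\log k)-C_2\ell_u\big)$$
form a supermartingale with increments $O(\log k)$.

A small ratio stops the process with probability $O(k^{-A-2})$. In the absence of a small ratio, $Z_t<e^{-\ell_tk}$ forces the supermartingale to exceed $\kappa k$. This has negligible probability by Azuma's inequality. The remaining way to stop has negligible probability by Lemma 3.4.

Apply this to $k$ orderings, one ending in each $g\in[k]$. ∎

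## 5. Nondegeneracy

To pass from approximate to exact fixed points, we bound the least singular value $s_{\min}$. Fix $d\in[-K,K]$, and write $M=B_\sigma+dI$.

**Proposition 5.1.** *With probability $1-O(k^{-A-1})$, uniformly in $d$, we have $Z>0$ and*
$$\nu\{z:s_{\min}(M)<k^{-3}\}\le k^{-1/20}.$$

### 5.1 Sparse obstructions

Let $\beta=\beta_0/\lambda^2$, and call a vector in $\mathbb R^k$ *sparse* if it has at most $\beta k$ nonzero entries. Let $M_{-g}$ be $M$ with row $g$ deleted.

A configuration is *$g$-compressible* if some unit vector in $\ker M_{-g}$ is within $m^{-2}$ of a vector $X\omega+u$, with $\omega\in\mathbb R^h$ and $u$ sparse. It is *row-degenerate* if $|y^TM|\le1$ for some unit vector $y$ with at most $k^{2/3}$ nonzero entries.

**Lemma 5.2.** *For small $\beta_0$, there is $c_1>0$, independent of $\kappa$ and $m$, such that for large $m$ the following holds except with negligible probability. For every $g\in[k]$, the $g$-compressible configurations contribute at most $e^{-c_1k}$ to $Z_{-g}$. The row-degenerate configurations contribute at most $e^{-c_1k}$ to $Z$.*

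*Proof.* There is $c_0>0$ such that
$$\mathbb E\exp\Big(-\big(\textstyle\sum_j\xi_ju_j-b\big)^2\Big)\le1-2c_0\qquad\text{whenever }\tfrac12\le|u|^2\le1,\ b\in\mathbb R.\tag{5.1}$$
This follows from the Paley–Zygmund inequality applied to the squared difference of two independent copies of the sum.

*Row-degenerate configurations.* Since $\|M\|\le Kk$, we may restrict $y$ to a net of size $e^{o(k)}$, at the price of replacing $|y^TM|\le1$ by $|y^TM|\le2$. For fixed $y$ and $z$, apply (5.1) to the columns outside $\operatorname{supp}y$. It shows that this event has probability at most $e^{-2c_0k+o(k)}$.

The event involves only the blocks in $\operatorname{supp}y$, whose weights have product at most $e^{o(k)}$. The other weights are independent of it and have means at most $1+o(1)$. The expected contribution to $Z$ is therefore at most $e^{-2c_0k+o(k)}$.

*Compressible configurations.* By (F3), we may restrict to the event that $\|M\|\le C\sqrt{mk}$ for all $\sigma$. Let $\Theta$ be the matrix with rows $t_j$, for $j\in[k]\setminus\{g\}$. By (R1), $s_{\min}(\Theta)\ge c\sqrt k$ and $\|\Theta\|\le C\lambda\sqrt k$.

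Suppose $L_{-g}(z)>0$ and $z$ is $g$-compressible. Restricting to the coordinates outside $\operatorname{supp}u$ shows that $|\omega|\le2$. Since $|M_{-g}X\omega-\Theta\omega|=O(1)$, we obtain
$$|\Theta\omega+M_{-g}u|\le Cm^{-3/2}\sqrt k .$$
If $|u|\le1/m$, then $|\omega|\ge\frac12$ and $|M_{-g}u|\le C\sqrt{k/m}$, contradicting the lower bound on $s_{\min}(\Theta)$.

We can therefore divide by $|u|>1/m$ and pass to $1/m$-nets. This produces a sparse unit vector $u$ and a vector $\omega$ with $|\omega|\le2m$ such that
$$|\Theta\omega+M_{-g}u|^2\le Ck/m.\tag{5.2}$$
The number of pairs in the nets is $O((3em/\beta)^{\beta k})$, which is at most $e^{\beta_0k}$ for large $m$.

Fix such a pair and a configuration. Consider a row $j\ne g$ with $u_j^2\le\frac12$; this excludes at most one further row. Condition on its entries $\xi_i$ for $i\in\operatorname{supp}u\setminus\{j\}$, and let $\zeta=\sum_i\xi_iX_i$ be their contribution to $B_{\sigma_j}z$. By Lemma 3.2(a), the conditional mean of $L_j$ is at most
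$$(1+C\beta)\frac{\varphi(t_j-\zeta)}{\varphi(t_j)}+o(1)\le(1+C\beta)e^{t_j\cdot\zeta}+o(1).$$
The variable $t_j\cdot\zeta$ is centered and subgaussian, with variance proxy at most $C\lambda^2\beta=C\beta_0$. Hence $\mathbb E|e^{t_j\cdot\zeta}-1|\le C\sqrt{\beta_0}$. For small $\beta_0$, (5.1) yields
$$\mathbb E\Big[L_j\exp\big(-(\Theta\omega+M_{-g}u)_j^2\big)\Big]\le1-c_0 .$$

Multiply over the independent blocks. The expectation of $L_{-g}$ on the event (5.2) is then at most $e^{-c_0k+Ck/m+o(k)}$. Take $\beta_0\le c_0/4$ and sum over the nets. Markov's inequality proves both assertions with $c_1=c_0/2$. ∎

### 5.2 The distance from one row to the others

**Lemma 5.3.** *Let $X$ be regular, and let $w$ be a unit vector at distance at least $m^{-2}$ from every $X\omega+u$ with $u$ sparse. If $|S|\ge(1-\beta/2)k$, then uniformly in $y$ and $b$,*
$$\mathbb E\Big[\rho\Big(\sum_{j\in S}\xi_jX_j-y\Big)\,1\Big[\Big|\sum_{j\in S}\xi_jw_j-b\Big|\le k^{-1/2}\Big]\Big]=O(k^{-1/2}).$$

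*Proof.* Let $\tau_0$ be a sufficiently small multiple of $\sqrt k$, with the multiple depending on $m$. We claim that, for some $c_m'>0$,
$$D_S(Xs+\tau w)\ge c_m'\min(|s|^2+\tau^2,k)\qquad(|s|\le e^{\sqrt k},\ |\tau|\le\tau_0).\tag{5.3}$$
If $|\tau|\le\frac12\sqrt{c_m}\min(|s|,\sqrt k)$, this follows from (R2) and subadditivity.

Otherwise $|s|=O(|\tau|)$, so $|Xs+\tau w|=O(\tau_0)$. By the choice of $\tau_0$, at most $\beta k/2$ coordinates of $Xs+\tau w$ exceed $u_0$ in absolute value. Delete these and the coordinates outside $S$. By the hypothesis on $w$, the remaining vector has norm at least $m^{-2}|\tau|$. Thus $D_S(Xs+\tau w)\ge\frac12m^{-4}\tau^2$, which proves (5.3).

Now use the bound
$$1[|u|\le k^{-1/2}]\le\frac2{\tau_0}\int_{-\tau_0}^{\tau_0}(1-|\tau|/\tau_0)e^{i\tau u}\,d\tau$$
and Fourier inversion for $\rho$. The expectation is at most
$$\frac C{\tau_0}\int_{-\tau_0}^{\tau_0}\int\hat\rho(s)\,e^{-D_S(Xs+\tau w)/2}\,ds\,d\tau .$$
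The double integral is $O(1)$ by (5.3). ∎

*Proof of Proposition 5.1.* Put $R=10(A+3)$. Choose $\kappa$ so small that $C_3\kappa\le c_1/2$ and $16RC_3\kappa\le\beta_0/4$.

Fix $g\in[k]$, and condition on all rows outside $V_g$. Suppose that $\nu_{-g}$ is $C_3\kappa$-spread. For each $\sigma$, choose a unit vector $w(\sigma)\in\ker M_{-g}$ using only the conditioned rows. With $M_g$ denoting row $g$ of $M$, define
$$Y'=\int L_g(z)\,1[z\text{ is not }g\text{-compressible}]\;1\big[|M_gw(\sigma)|\le k^{-1/2}\big]\,d\nu_{-g}(z).$$

Expand $\mathbb E(Y')^R$ as an integral over configurations $z^1,\dots,z^R$. Tuples in which some overlap exceeds $16C_3\kappa/\lambda^2$ contribute a negligible amount, since $L_g\le k^{O(1)}$.

For any other tuple, let $S_i$ consist of the blocks in $[k]\setminus\{g\}$ where $z^i$ selects a node that no other $z^j$ selects. Then $|S_i|\ge(1-\beta/2)k$. After we drop the indicators of $\mathcal H$, the matrix entries corresponding to $S_i$ occur only in the $i$th factor. Condition on all other entries and apply Lemma 5.3 to each factor. This gives $\mathbb E(Y')^R=O(k^{-R/2})$, and hence
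$$\mathbb P(Y'>k^{-2/5})=O(k^{-A-3}).$$

Now suppose that $Y'\le k^{-2/5}$ for every $g$, and that the conclusions of Proposition 4.4 and Lemma 5.2 hold. This has probability $1-O(k^{-A-1})$. The density of $\nu$ with respect to $\nu_{-g}$ is at most $k^{1/100}L_g\le k^{O(1)}$. Thus the $g$-compressible and row-degenerate configurations have exponentially small $\nu$-mass.

Call row $g$ of $M$ *close* if it is within $k^{-1/2}$ of the span of the other rows. This distance is at least $|M_gw(\sigma)|$, so row $g$ is close with $\nu$-probability at most $2k^{-2/5+1/100}$. By Markov's inequality, outside a set of $\nu$-mass $k^{-1/20}$, a configuration is not row-degenerate and has at most $k^{2/3}$ close rows.

For such a configuration, let $S$ be the set of close rows. Let $y$ be a unit vector, and put $s=|y^TM|$. For $g\notin S$ we have $|y_g|\le s\sqrt k$, so $|y_{S^c}|\le sk$. Since the configuration is not row-degenerate,
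$$|y_S|\le|y_S^TM|\le s+Kk\cdot sk .$$
Therefore $1\le s(1+k+Kk^2)$, and $s\ge k^{-3}$ for large $k$. ∎

## 6. Proof of Theorem 2.6 (realization)

For each $\sigma$, define
$$E_\sigma=\{d\in[-K,K]:s_{\min}(B_\sigma+dI)\ge k^{-3}\}.$$
By Fubini's theorem and Markov's inequality, with probability $1-O(k^{-A-1+1/20})$ the conclusion of Proposition 5.1 fails only on a set of $d$ of $\mu$-measure at most $k^{-1/20}$. Assume this, together with the conclusions of Lemma 3.3 and Proposition 4.4. For large $n$, the total failure probability is less than $n^{-A}$.

*Counting supports.* We have $\int(1-\mu(E_\sigma))\,d\nu\le2k^{-1/20}$. So at least half of the mass of $\nu$ lies on configurations with
$$\mu(E_\sigma)\ge1-4k^{-1/20}\ge1-n^{-1/25}.$$
Since $Z\ge e^{-k}$, Lemma 3.3 shows that this mass is carried by at least $\frac12e^{-k}(\kappa\lambda/C)^k$ different sets $\sigma$. Take $m$ large enough that this exceeds $e^k$. Each of these sets has size $k\ge n/2m$ and belongs to a configuration with $L(z)>0$.

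*Exact solutions.* Fix one such configuration, and let $d$ be within $n^{-4}$ of $E_\sigma$. Then $M=B_\sigma+dI$ has $s_{\min}(M)\ge\frac12k^{-3}$. Put
$$\tilde x=\sum_{j=0}^J(d/\sqrt k)^jx^j,\qquad x=\lambda M^{-1}\mathbf 1 .$$
Because $L(z)>0$, the equations $B_\sigma x^0=\lambda\mathbf 1$ and $B_\sigma x^j=-\sqrt k\,x^{j-1}$ hold up to $\eta$ in each coordinate. The sum for $M\tilde x$ telescopes:
$$\big|M\tilde x-\lambda\mathbf 1-d(d/\sqrt k)^Jx^J\big|=O(\eta\sqrt k).$$
Hence $|x-\tilde x|=O(k^{3-J/2})$. In particular, $x_g=x_g^0+O(1/k)>0$ for every $g$.

*Survival.* Extend $x$ and $\tilde x$ by zero outside $\sigma$. For every row $r$,
$$|B_r(x-\tilde x)|=O(k^{7/2-J/2})=O(k^{-3A/2-1/2}).$$
If $r\notin\sigma$ and $r\ne n$, then $B_rz\in\mathcal H$, and so
$$B_rx\le\lambda-1/\lambda+O(k^{-1/2}\log k)<\lambda .$$
For node $n$, the choice of $t_0$ gives
$$B_nx=\lambda+k^{-A/2}\big(f(d)+O(k^{-A-1/2})\big).$$
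When $|f(d)|\ge n^{-A}$, the difference $B_nx-\lambda$ therefore has the sign of $f(d)$.

If $f(d)<0$, the vector $x$ shows that $\sigma$ supports an equilibrium. Conversely, since $M$ is invertible, any equilibrium with support $\sigma$ is a positive multiple of $x$. If $f(d)>0$, node $n$ rules this out. ∎

## 7. Discussion

The graph rules of [1] account for all of $\mathrm{FP}(G)$ on up to four nodes. For a typical large graph, we have seen that the motifs built from uniform in-degree graphs by disjoint, clique and cyclic unions form an exponentially small part of it. At the same time, near-independence of the parameters does not require such structure, since exponentially many supports of linear size persist over almost the whole legal range.

We have not shown that any of these large supports is *exactly* parameter independent. When $f=-1$, Section 6 shows that failure can occur only where $B_\sigma+dI$ is nearly singular. Removing the exceptional set in Theorem 2.4 would thus follow from a version of Proposition 5.1 that holds on a whole interval of $d$ at once, for a suitable fraction of the configurations.

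Our exponents are far from optimal, and we do not know whether $\frac1n\log|\mathrm{FP}(G,a)|$ converges, or whether a limit would depend on $a$ or $p$. The proof uses independent rows and a fixed edge probability, so it does not cover random oriented graphs or sparse graphs. Finally, for $p\le\frac12$ and fixed legal parameters, the fixed points constructed here are not stable, by Proposition 2.7. Their influence on the attractors of the network remains open.
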